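\documentclass[preprint,12pt]{elsarticle}
\usepackage[a4paper,margin=1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue,urlcolor=blue]{hyperref}

\numberwithin{equation}{section}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{H.\arabic{assumption}}

\newcommand{\R}{\mathbb{R}}
\newcommand{\Rp}{\mathbb{R}_{+}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\hE}{\widehat{\mathbb{E}}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\cC}{\mathcal{C}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cG}{\mathcal{G}}
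\newcommand{\cH}{\mathcal{H}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\1}{\mathbf{1}}

\begin{document}
\begin{frontmatter}
\title{A simpler existence proof for optimal drift control of one-dimensional reflected McKean--Vlasov equations with Poisson jumps}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
This paper gives a simpler proof of the theorem of Lu and Wang on the existence of an optimal relaxed control for a one-dimensional reflected McKean--Vlasov equation with Poisson jumps. The problem is posed in the weak formulation, with a compact action space and control in the drift only. The coefficients are continuous, and Lipschitz in the state and its law. The costs are continuous, and the running and terminal costs grow at most quadratically. We apply compactness only to the joint law of the noise and the control, and obtain convergence of the states from the error bound in the contraction principle. No tightness criterion for the states, Skorokhod representation or limit theorem for stochastic integrals is used. The fourth-moment condition and the semicontinuity hypothesis of the original theorem are not needed. Under the same assumptions the strict and relaxed problems have the same value, and if the Roxin condition also holds, a strict optimal control exists.
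\end{abstract}
\end{frontmatter}

\section{Introduction}
A McKean--Vlasov equation describes a typical particle in a large system with mean-field interaction, so its coefficients involve the law of the solution \cite{McKean1966,Sznitman1991}. Reflection at the origin keeps a quantity such as a reserve or a workload nonnegative, and a Poisson term accounts for sudden shocks.

For controlled diffusions, the usual route to an optimal control is the compactification method of El Karoui, Nguyen and Jeanblanc-Picqu\'e \cite{ENJ1987}. One admits measure-valued controls, proves that the states of a minimizing sequence are tight, and identifies the equation satisfied by a limit point. Lacker \cite{Lacker2017} and Bahlali, Mezerdi and Mezerdi \cite{BMM2017} followed this route for mean-field dynamics. Laayoun and Missaoui \cite{LM2025} did so for reflected diffusions, and later for reflected McKean--Vlasov equations with continuous paths (see the account in \cite[Section 1]{LuWang2026}).

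Lu and Wang \cite[Theorem 3.1]{LuWang2026} obtained an optimal relaxed control when mean-field interaction, reflection and jumps are all present. Theirs is the only proof of this theorem that we know. It starts from an earlier well-posedness theorem and from fourth-moment estimates. It then uses Aldous' criterion, the continuity of the reflection map in the Skorokhod topology, Skorokhod's representation theorem, and the limit theorems of Kurtz and Protter \cite{KP1991}. Lower semicontinuity of the reflection cost is taken as a hypothesis.

Most of these tools serve to extract and identify a limit of the states, and that step can be avoided. First, we take a weak limit of the laws of the pairs (noise, control). This is immediate, because the noise has a fixed law and the control lies in a compact space. Second, we \emph{solve} the state equation under the limit law, by the contraction principle. Third, we approximate the unreflected part of this single solution by a finite sum of noise increments, with coefficients that are continuous in the control. The same sum can be evaluated along the minimizing sequence. There it nearly solves the equation, so the contraction estimate places it near the true solution. Finally, the reflection cost needs no separate hypothesis, since the reflecting process charges only times at which the state is zero.

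The ingredients are classical. Limits with a fixed noise marginal go back to the work of Jacod and M\'emin on stable convergence and stochastic equations \cite{JM1981a,JM1981b}, and to the wide-sense controls of Fleming and Pardoux \cite{FP1982}. The first half of Lemma \ref{lem:limit} is the familiar fact that such limits remain nonanticipative; see also Kurtz \cite{Kurtz2014}. Approximation by step integrands also underlies \cite{KP1991}, but here it is needed under one law only. Closest in aim is the argument of Pradhan and Y\"uksel \cite[Section 2.1.2]{PY2023}, who avoid tightness of the states for controlled diffusions by a Girsanov transformation. That requires a nondegenerate diffusion coefficient, which is not assumed here. The three conclusions of Section \ref{sec:main} are those of \cite{LuWang2026}; our contribution is the proof and the removal of some hypotheses.

Section \ref{sec:prelim} states the problem and derives the contraction estimate. Section \ref{sec:main} proves the existence theorem and then treats strict controls. Three auxiliary facts are collected in the appendix.

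\section{Preliminaries and Problem Formulation}\label{sec:prelim}
Fix $T>0$ and an initial state $x_0\ge0$, and put $R_0=\R\setminus\{0\}$. For a c\`adl\`ag path $y$ we write $|y|^*_t=\sup_{s\le t}|y_s|$ and $y_{0-}=y_0$. Path spaces carry the $\sigma$-field generated by the coordinates. The law of a random variable $\xi$ is $\cL_\xi$.

Let $\cP_2(\Rp)$ be the set of probability measures $\mu$ on $\Rp$ with $|\mu|_2^2:=\int x^2\mu(dx)<\infty$, equipped with the Wasserstein distance $W_2$. Recall that $W_2^2(\cL_\xi,\cL_{\xi'})\le\E|\xi-\xi'|^2$. Also, convergence in $W_2$ is equivalent to weak convergence together with convergence of second moments, and it makes $x^2$ uniformly integrable \cite[Definition 6.8 and Theorem 6.9]{Villani2009}.

The letter $C$ stands for constants that depend only on $T$, $x_0$, the coefficients and the costs. They never depend on the probability space or on the control.

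\subsection{The Skorokhod Reflection Problem}
For $y\in D([0,T],\R)$ put
\[
\Lambda(y)_t=\sup_{s\le t}(-y_s)^+,\qquad \Gamma(y)=y+\Lambda(y)\ge0 .
\]
If $y_0\ge0$, Skorokhod's lemma says that $k=\Lambda(y)$ is the only nondecreasing c\`adl\`ag function with $k_0=0$, $y+k\ge0$ and $\int_0^T\1_{\{y_s+k_s>0\}}dk_s=0$; see \cite[Section 1]{KLRS2007}. The formulas give
\begin{equation}\label{eq:sk}
|\Lambda(y)-\Lambda(y')|^*_t\le|y-y'|^*_t,\qquad
|\Gamma(y)-\Gamma(y')|^*_t\le2|y-y'|^*_t .
\end{equation}
Taking $y'=y_{\cdot\wedge s}$, we get
\begin{equation}\label{eq:osc}
|\Gamma(y)_t-\Gamma(y)_s|\le2\sup_{s\le u\le t}|y_u-y_s|,\qquad s\le t .
\end{equation}

\subsection{Probability Space and Jump Noise}\label{sec:noise}
Let $\nu$ be a L\'evy measure on $R_0$. A \emph{basis} consists of a filtered probability space $(\Omega,\cF,\{\cF_t\},\Prob)$ satisfying the usual conditions, an $m$-dimensional $\{\cF_t\}$-Brownian motion $B$, and an independent Poisson random measure $N$ with $\{\cF_t\}$-compensator $\nu(dz)dt$. Write $\widetilde N$ for the compensated measure. We record both noises in the process
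\[
M=(B,L),\qquad L_t=\int_0^t\!\!\int_{|z|\le1}z\,\widetilde N(ds,dz)+\int_0^t\!\!\int_{|z|>1}z\,N(ds,dz).
\]
This is a L\'evy process, and $M_t-M_s$ is independent of $\cF_s$ for $s<t$. Its law $\lambda$ on the Polish space $E=D([0,T],\R^{m+1})$ is the same for every basis. Conversely, an adapted c\`adl\`ag process with law $\lambda$ and this independence property defines a basis, with $N$ the jump measure of $L$ \cite[Section II.4]{JS2003}.

Let $H$ be the separable Hilbert space $\R\times\R^m\times L^2(\nu)$. We write its elements as $(\beta,h)$, with $\beta\in\R$ and $h=(h',h'')$. Let $\cH^2$ be the space of predictable $H$-valued processes $v=(\beta,h)$ with $\E\int_0^T|v_s|^2ds<\infty$, and set
\[
I_t(v)=\int_0^t\beta_s\,ds+\int_0^th'_s\,dB_s+\int_0^t\!\!\int_{R_0}h''_s(z)\,\widetilde N(ds,dz).
\]
The Cauchy--Schwarz inequality, Doob's inequality and the It\^o isometry give
\begin{equation}\label{eq:doob}
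\E\sup_{s\le u\le t}|I_u(v)-I_s(v)|^2\le C\,\E\int_s^t|v_u|^2du .
\end{equation}
Finally, $\cS^2$ is the Banach space of adapted c\`adl\`ag real processes $Z$ with $\|Z\|^2:=\E(|Z|_T^*)^2<\infty$.

\subsection{Basic Assumptions}
Below, $(t,x,\mu,a)$ ranges over $[0,T]\times\Rp\times\cP_2(\Rp)\times A$.

\begin{assumption}[Actions and jumps]\label{H1}
The action space $A$ is a nonempty compact metric space, and $\int_{R_0}(1\wedge z^2)\nu(dz)<\infty$.
\end{assumption}

\begin{assumption}[Coefficients]\label{H2}
The drift $b(t,x,\mu,a)\in\R$ and the noise coefficient
\[
G(t,x,\mu)=\bigl(\sigma(t,x,\mu),\gamma(t,x,\mu,\cdot)\bigr)\in\R^m\times L^2(\nu)
\]
are continuous, and
\[
|b(t,x,\mu,a)-b(t,x',\mu',a)|+|G(t,x,\mu)-G(t,x',\mu')|\le C\bigl(|x-x'|+W_2(\mu,\mu')\bigr).
\]
\end{assumption}

\begin{assumption}[Costs]\label{H3}
The real functions $f(t,x,\mu,a)$, $c(t,x,\mu)$ and $g(x,\mu)$ are continuous, and $|f|+|g|\le C(1+x^2+|\mu|_2^2)$.
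\end{assumption}

\begin{assumption}[Roxin condition]\label{H4}
For each $(t,x,\mu)$, the set $\{(b,f)(t,x,\mu,a):a\in A\}\subset\R^2$ is convex.
\end{assumption}

Assumption \ref{H4} is used only in Corollary \ref{cor:strict}. Since $[0,T]\times A$ is compact, \ref{H2} implies
\begin{equation}\label{eq:growth}
|b(t,x,\mu,a)|+|G(t,x,\mu)|\le C(1+x+|\mu|_2).
\end{equation}

\begin{remark}\label{rem:compare}
Assumptions \ref{H1} and \ref{H2} are \textnormal{(A.1)} and \textnormal{(A.2)} of \cite{LuWang2026}, and \ref{H3} is part of \textnormal{(A.4)} there. We omit the rest of \textnormal{(A.4)}, namely the growth bound on $c$ and the two convergence hypotheses on the reflection cost. We also omit \textnormal{(A.3)}, which includes a bound on $\int|\gamma|^4d\nu$. For example, $\gamma=z$ is allowed whenever $\int z^2\nu(dz)<\infty$.
\end{remark}

\subsection{Relaxed Controls and Strict Controls}\label{sec:controls}
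\begin{definition}[Relaxed control]\label{def:control}
An admissible relaxed control $r$ consists of a basis, a predictable process $(q_t)$ of probability measures on $A$, and adapted c\`adl\`ag processes $X\ge0$ and $K$ with the following properties. The process $K$ is nondecreasing, $K_0=0$, $\int_0^T\1_{\{X_s>0\}}dK_s=0$, $\sup_t\E X_t^2<\infty$, and
\begin{equation}\label{eq:state}
\begin{aligned}
X_t=x_0&+\int_0^t\!\!\int_Ab(s,X_s,\cL_{X_s},a)\,q_s(da)\,ds+\int_0^t\sigma(s,X_s,\cL_{X_s})\,dB_s\\
&+\int_0^t\!\!\int_{R_0}\gamma(s,X_{s-},\cL_{X_{s-}},z)\,\widetilde N(ds,dz)+K_t .
\end{aligned}
\end{equation}
We write $\cR$ for the class of these controls. The cost of $r$ is
\[
J(r)=\E\left[\int_0^T\!\!\int_Af(s,X_s,\cL_{X_s},a)\,q_s(da)\,ds+\int_0^Tc(s,X_s,\cL_{X_s})\,dK_s+g(X_T,\cL_{X_T})\right].
\]
\end{definition}

The customary condition $\sup_t\E X_t^2<\infty$ is not written out in \cite{LuWang2026}. It excludes no control: the equation makes sense only if $\cL_{X_t}\in\cP_2(\Rp)$ for each $t$, and then the bound follows from Lemma \ref{lem:moment}.

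\begin{definition}[Strict control]
An admissible strict control and its cost are defined in the same way, with $q_t$ replaced by $\delta_{u_t}$ for a progressively measurable $A$-valued process $u$. We write $\cU$ for the class of strict controls.
\end{definition}

Let $\cV$ be the set of measures on $[0,T]\times A$ whose first marginal is Lebesgue measure, with the weak topology. By Lemma \ref{lem:young}, $\cV$ is compact and metrizable, and
\begin{equation}\label{eq:V}
q\mapsto\int\varphi\,dq\quad\text{is continuous on }\cV
\end{equation}
for every bounded $\varphi(s,a)$ that is Borel in $s$ and continuous in $a$.

We identify a process $(q_t)$ with the $\cV$-valued random variable $q=q_t(da)dt$. Conversely, suppose that $q$ is $\cV$-valued and that $t\mapsto q([0,t]\times\cdot)$ is adapted. Let $q_t$ be the weak limit of $j\,q([(t-1/j)^+,t]\times\cdot)$ as $j\to\infty$ if this limit exists and is a probability measure, and a fixed Dirac mass otherwise. The approximations are continuous and adapted, so $(q_t)$ is predictable. Lebesgue's differentiation theorem gives $q=q_t(da)dt$. In particular, each strict control defines an element of $\cR$ with the same state and cost.

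\subsection{Well-posedness of the State Equation and Form of the Cost}
Fix a basis and a predictable process $(q_t)$. We take the unreflected process $X-K$ as the unknown. For $Z\in\cS^2$ and $\xi=\Gamma(Z)$, define
\[
v^Z_s=\left(\int_Ab(s,\xi_{s-},\cL_{\xi_{s-}},a)\,q_s(da),\ G(s,\xi_{s-},\cL_{\xi_{s-}})\right),\qquad
\Theta(Z)=x_0+I(v^Z).
\]
Dropping the left limits changes $v^Z$ only on a $ds\otimes\Prob$-null set.

\begin{proposition}[Well-posedness and error bound]\label{prop:wp}
Assume \ref{H1} and \ref{H2}. The map $\Theta$ has a unique fixed point $Y\in\cS^2$, and $(X,K)=(\Gamma(Y),\Lambda(Y))$ is the only pair satisfying Definition \ref{def:control} for the given basis and $q$. Moreover,
\begin{equation}\label{eq:error}
\|Y-Z\|\le C\,\|\Theta(Z)-Z\|\qquad\text{for all }Z\in\cS^2,
\end{equation}
and
\begin{equation}\label{eq:bounds}
\|Y\|\le C,\qquad W_2^2(\cL_{X_s},\cL_{X_t})\le C|t-s| .
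\end{equation}
\end{proposition}

\begin{proof}
By \eqref{eq:sk}, \eqref{eq:doob}, \eqref{eq:growth} and \ref{H2}, $\Theta$ maps $\cS^2$ into itself, and
\[
\E\bigl(|\Theta(Z)-\Theta(Z')|_t^*\bigr)^2\le C_0\int_0^t\E\bigl(|Z-Z'|_s^*\bigr)^2ds
\]
with $C_0>0$ independent of the basis and of $q$. Hence $\Theta$ is a contraction with constant $\frac12$ for the equivalent norm given by $\|Z\|_\circ^2=\sup_te^{-4C_0t}\,\E(|Z|^*_t)^2$. Its fixed point satisfies
\[
\|Y-Z\|_\circ\le\tfrac12\|Y-Z\|_\circ+\|\Theta(Z)-Z\|_\circ ,
\]
which is \eqref{eq:error}. The choice $Z=0$ gives $\|Y\|\le C$. Then $\E|v_s^Y|^2\le C$, and \eqref{eq:osc} and \eqref{eq:doob} give $\E|X_t-X_s|^2\le C|t-s|$.

By Skorokhod's lemma, $(\Gamma(Y),\Lambda(Y))$ is a solution. For any solution $(X,K)$, the process $X-K$ lies in $\cS^2$ by \eqref{eq:doob} and \eqref{eq:growth}, and $X=\Gamma(X-K)$. So $X-K$ is a fixed point of $\Theta$.
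\end{proof}

Thus $\cU$ and $\cR$ are nonempty. For $r\in\cR$ put
\[
\mu_t=\cL_{X_t},\qquad k_t=\E K_t,\qquad \pi(ds,dx,da)=\E\bigl[\delta_{X_s}(dx)\,q_s(da)\bigr]ds .
\]
The measure $dK$ is carried by $\{s:X_s=0\}$. In the reflection cost we may therefore replace the integrand by $c(s,0,\mu_s)$, which is deterministic and, by \eqref{eq:bounds}, continuous. It follows that $J(r)$ is finite and
\begin{equation}\label{eq:cost}
J(r)=\int f(s,x,\mu_s,a)\,\pi(ds,dx,da)+\int_0^Tc(s,0,\mu_s)\,dk_s+\int g(x,\mu_T)\,\mu_T(dx).
\end{equation}

\section{Main Results and Proofs}\label{sec:main}
We first show that the cost is continuous in the joint law of the noise and the control. In the next three lemmas, \ref{H1}--\ref{H3} hold, and $r^n\in\cR$ is a sequence for which the laws $Q^n$ of
\[
\zeta^n=(M^n,q^n)
\]
converge weakly to a probability measure $Q$ on $E\times\cV$. Each $r^n$ stays on its own basis, and the objects attached to it carry the index $n$. Points of $E\times\cV$ are written $(w,q)$, and $\hE$ is expectation under $Q$.

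Call $\Phi:E\times\cV\to\R$ a \emph{test function} if it is Borel in $w$, continuous in $q$, and $\int\sup_q|\Phi(w,q)|\,\lambda(dw)<\infty$. Every $Q^n$ has first marginal $\lambda$, and hence so does $Q$. By Lemma \ref{lem:young},
\begin{equation}\label{eq:stable}
\E^n\Phi(\zeta^n)\longrightarrow\hE\,\Phi\qquad\text{for every test function }\Phi .
\end{equation}
No continuity in the noise path $w$ is required.

Let $\cG_t$ be generated by $w_s$ and $\int_{[0,s]\times A}\varphi(a)\,q(du,da)$ for $s\le t$ and $\varphi\in C(A)$. Then $\zeta^n$ is $\cF_t^n/\cG_t$-measurable. Let $\cC_t$ be the algebra of bounded $\cG_t$-measurable test functions. It contains the constants, and it generates $\cG_t$ by \eqref{eq:V}. An \emph{elementary integrand} is a finite sum
\begin{equation}\label{eq:elem}
v_s=\sum_i\theta_i\,\1_{(s_i,t_i]}(s)\,e_i,\qquad \theta_i\in\cC_{s_i},\quad e_i\in\R\times\R^m\times C_c(R_0).
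\end{equation}

\begin{lemma}[The limit basis]\label{lem:limit}
Equip $(E\times\cV,Q)$ with the usual augmentation $\{\widehat\cF_t\}$ of $\{\cG_t\}$. Then the coordinate process $w$ defines a basis, and the elementary integrands are dense in its space $\cH^2$.
\end{lemma}

\begin{proof}
Let $s<t$, $\theta\in\cC_s$ and $\varphi\in C_b(\R^{m+1})$. The identity
\[
\hE\bigl[\theta\,\varphi(w_t-w_s)\bigr]=\hE[\theta]\;\hE\bigl[\varphi(w_t-w_s)\bigr]
\]
holds with $Q^n$ in place of $Q$, and so under $Q$ by \eqref{eq:stable}. By the monotone class theorem, $w_t-w_s$ is independent of $\cG_s$. Applying this at times $s'\downarrow s$ and using right continuity, we get independence of $\widehat\cF_s$. Since $w$ has law $\lambda$, it defines a basis by Section \ref{sec:noise}.

The processes $\theta\1_{(s,t]}e$ with $\theta\in L^2(\widehat\cF_s)$ and $e\in H$ span a dense subspace of $\cH^2$. After increasing $s$ slightly, we may take $\theta\in L^2(\cG_s)$. Now $\cC_s$ is dense in $L^2(\cG_s)$ by the monotone class theorem, and $C_c(R_0)$ is dense in $L^2(\nu)$.
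\end{proof}

On this basis the coordinate $q$ has a predictable disintegration by Section \ref{sec:controls}. Proposition \ref{prop:wp} provides a fixed point $Y$, and with it an admissible control $r_Q\in\cR$ that depends only on $Q$. The next lemma, which is the main step, compares $Y$ with the fixed points $Y^n=X^n-K^n$.

\begin{lemma}[Convergence of the states]\label{lem:key}
Let $\Psi:D([0,T],\R)\times\cV\to\R$ be measurable and continuous in $q$. Suppose that, for some constant $C_\Psi$,
\begin{equation}\label{eq:Psi}
|\Psi(y,q)-\Psi(y',q)|\le C_\Psi\bigl(1+|y|_T^*+|y'|_T^*\bigr)\,|y-y'|_T^* .
\end{equation}
Then $\E^n\Psi(Y^n,q^n)\to\hE\,\Psi(Y,q)$.
\end{lemma}

\begin{proof}
\emph{Step 1: a trial process.} Fix $\varepsilon\in(0,1)$. Choose an elementary integrand $v=(\beta,h)$, written as in \eqref{eq:elem}, with $\hE\int_0^T|v_s-v^Y_s|^2ds\le\varepsilon^2$. Put $Z=x_0+I(v)$. Since $Y=x_0+I(v^Y)$, \eqref{eq:doob} gives
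\begin{equation}\label{eq:close}
\|Y-Z\|\le C\varepsilon .
\end{equation}
The process $Z$ has the explicit form
\[
Z_t=x_0+\sum_i\theta_i\,\bigl(I_{t\wedge t_i}(e_i)-I_{t\wedge s_i}(e_i)\bigr),
\]
where, for a constant $e=(e^0,e',e'')$ with $e''\in C_c(R_0)$ and a path $w=(B,L)$,
\[
I_t(e)=e^0t+e'\cdot B_t+\sum_{s\le t,\ \Delta L_s\ne0}e''(\Delta L_s)-t\int e''\,d\nu .
\]
The last sum has finitely many nonzero terms, so these formulas define $Z$ at every point of $E\times\cV$. Only the bounded coefficients $\theta_i$ depend on $q$. Hence $Z$, $\xi:=\Gamma(Z)$ and $v$ are continuous in $q$, uniformly in time, and $\sup_q|Z|_T^*\in L^2(\lambda)$ by \eqref{eq:doob}. The same formulas compute integrals of step processes on any basis. On the basis of $r^n$ we therefore have
\[
Z^n:=Z(\zeta^n)=x_0+I^n\bigl(v(\zeta^n)\bigr)\in\cS^2 .
\]

\emph{Step 2: $Z^n$ nearly solves the $n$-th equation.} Let $\eta_s^n$ and $\eta_s$ be the laws of $\xi_s$ under $Q^n$ and $Q$. Both $\xi_s^2$ and $\varphi(\xi_s)$, for $\varphi\in C_b(\Rp)$, are test functions, so $W_2(\eta^n_s,\eta_s)\to0$ for each $s$. The second moments are bounded in $n$ and $s$ by Step 1. By dominated convergence,
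\[
d_n:=\int_0^TW_2^2(\eta^n_s,\eta_s)\,ds\longrightarrow0 .
\]
Define the residual
\[
\begin{aligned}
R(w,q)={}&\sup_{t\le T}\left|\int_{[0,t]\times A}\bigl(b(s,\xi_s,\eta_s,a)-\beta_s\bigr)\,q(ds,da)\right|^2\\
&+\int_0^T|G(s,\xi_s,\eta_s)-h_s|^2ds .
\end{aligned}
\]
This is a test function. It is Borel in $w$, and $\sup_qR$ is integrable by \eqref{eq:growth} and Step 1. For continuity, fix $w$ and let $q^j\to q$. By Step 1 and \ref{H2}, the integrands converge uniformly, so we may freeze them at $(w,q)$. The integrals against $q^j$ then converge for each $t$ by \eqref{eq:V}. They are Lipschitz in $t$ with a common constant, so they converge uniformly in $t$.

Under $Q$, the residual is small. By \ref{H2}, \eqref{eq:sk} and \eqref{eq:close},
\[
\hE R\le C\,\hE\int_0^T|v^Z_s-v_s|^2ds
\le C\,\hE\int_0^T|v^Z_s-v^Y_s|^2ds+C\varepsilon^2\le C\varepsilon^2 .
\]
On the $n$-th basis, apply Doob's inequality to the martingale part of $\Theta^n(Z^n)-Z^n$, and use \ref{H2} to replace $\eta^n$ by $\eta$ in both $b$ and $G$. This gives
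\[
\|\Theta^n(Z^n)-Z^n\|_n^2\le C\,\E^nR(\zeta^n)+Cd_n .
\]
By \eqref{eq:stable}, the right side tends to $C\,\hE R$. The error bound \eqref{eq:error} now yields
\begin{equation}\label{eq:closen}
\limsup_{n\to\infty}\|Y^n-Z^n\|_n\le C\varepsilon ,
\end{equation}
where $C$ does not depend on $\varepsilon$ or $v$.

\emph{Step 3: conclusion.} By Step 1, \eqref{eq:Psi} and the boundedness of $\Psi(0,\cdot)$ on $\cV$, $\Psi(Z,q)$ is a test function. Hence $\E^n\Psi(Z^n,q^n)\to\hE\,\Psi(Z,q)$. Combining this with \eqref{eq:Psi}, the Cauchy--Schwarz inequality, \eqref{eq:bounds}, \eqref{eq:close} and \eqref{eq:closen}, we obtain
\[
\limsup_{n\to\infty}\bigl|\E^n\Psi(Y^n,q^n)-\hE\,\Psi(Y,q)\bigr|\le C\,C_\Psi\,\varepsilon .
\]
Let $\varepsilon\downarrow0$.
\end{proof}

\begin{lemma}[Convergence of the costs]\label{lem:cost}
We have $J(r^n)\to J(r_Q)$.
\end{lemma}

\begin{proof}
Let $\mu,k,\pi$ be the objects in \eqref{eq:cost} for $r_Q$. By \eqref{eq:sk} and \eqref{eq:V}, Lemma \ref{lem:key} applies to
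\[
\Lambda(y)_t,\qquad \varphi(\Gamma(y)_t),\qquad \int\psi(s,\Gamma(y)_s,a)\,q(ds,da),
\]
where each of $\varphi(x)$ and $\psi(s,x,a)$ is either bounded and Lipschitz or equal to $x^2$. The first choice gives $k^n_t\to k_t$ for all $t\in[0,T]$, so $dk^n\to dk$ weakly. The other two give $\mu^n_t\to\mu_t$ and $\pi^n\to\pi$ weakly, with convergence of the integrals of $x^2$. Thus $x^2$ is uniformly integrable for $(\pi^n)$ and for $(\mu_T^n)$. Also $W_2(\mu^n_t,\mu_t)\to0$, uniformly in $t$ by the equicontinuity in \eqref{eq:bounds}.

By \ref{H3}, the functions $f(s,x,\mu^n_s,a)$, $c(s,0,\mu^n_s)$ and $g(x,\mu^n_T)$ therefore converge, uniformly on compact sets, to the continuous integrands in \eqref{eq:cost}. The first and third are bounded by $C(1+x^2)$. So each of the three terms in \eqref{eq:cost} converges.
\end{proof}

\subsection{Existence of an Optimal Relaxed Control}
By Remark \ref{rem:compare}, the following statement contains \cite[Theorem 3.1]{LuWang2026}.

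\begin{theorem}[Existence of an optimal relaxed control]\label{thm:main}
If \ref{H1}--\ref{H3} hold, then some $r^*\in\cR$ satisfies
\[
J(r^*)=\inf_{r\in\cR}J(r).
\]
\end{theorem}

\begin{proof}
Choose $r^n\in\cR$ with $J(r^n)\to\inf_\cR J$. The laws of $(M^n,q^n)$ all have first marginal $\lambda$, and $\cV$ is compact. By Lemma \ref{lem:young}, a subsequence converges weakly to some $Q$. Lemma \ref{lem:cost} gives $J(r_Q)=\inf_\cR J$.
\end{proof}

\subsection{Existence of a Strict Optimal Control}
The passage to strict controls is the usual selection argument, as in \cite{ENJ1987,LuWang2026}.

\begin{corollary}[Existence of a strict optimal control]\label{cor:strict}
If \ref{H1}--\ref{H4} hold, then some $\alpha^*\in\cU$ satisfies
\[
J(\alpha^*)=\inf_{\alpha\in\cU}J(\alpha)=\inf_{r\in\cR}J(r).
\]
\end{corollary}

\begin{proof}
Take $r^*$ from Theorem \ref{thm:main}, with control $q$ and state $(X,K)$. Set $F(t,\omega,a)=(b,f)(t,X_t(\omega),\cL_{X_t},a)$. The set $F(t,\omega,A)$ is compact and convex, so it contains $p(t,\omega)=\int_AF(t,\omega,a)\,q_t(\omega,da)$. Lemma \ref{lem:filippov}, applied with the progressive $\sigma$-field, gives a progressively measurable $u$ with $F(t,\omega,u_t(\omega))=p(t,\omega)$. Replacing $q_t$ by $\delta_{u_t}$ changes neither \eqref{eq:state} nor the cost. Since $\inf_\cR J\le\inf_\cU J$, the resulting strict control is optimal in both classes.
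\end{proof}

\subsection{Approximation of Relaxed Controls by Strict Controls}
Lemma \ref{lem:cost} also gives the approximation theorem, with no further estimate on the states.

\begin{theorem}[Approximation by strict controls]\label{thm:approx}
Assume \ref{H1}--\ref{H3}. For each $r\in\cR$ there are $\alpha^n\in\cU$, defined on the basis of $r$, with $J(\alpha^n)\to J(r)$. In particular, $\inf_\cU J=\inf_\cR J$.
\end{theorem}

\begin{proof}
We use the classical chattering construction; compare \cite{ENJ1987}. Partition $A$ into finitely many nonempty Borel sets $A_j$ of diameter at most $1/n$, and pick $a_j\in A_j$. Put $T_i=[iT/n,(i+1)T/n)$. Let $u^n$ equal a fixed action on $T_0\cup\{T\}$. For $1\le i<n$, split $T_i$ into consecutive half-open intervals of lengths $q(T_{i-1}\times A_j)$, and let $u^n=a_j$ on the $j$-th one. These lengths are $\cF_{iT/n}$-measurable, so $u^n$ is adapted and right-continuous. By Proposition \ref{prop:wp} it defines some $\alpha^n\in\cU$.

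Apart from a mass $T/n$, the measure $q^n=\delta_{u^n_t}(da)dt$ arises from $q$ by moving mass at most $2T/n$ in time and $1/n$ in $A$. Hence $q^n\to q$ in $\cV$ for every $\omega$, and the law of $(M,q^n)$ tends to the law $Q$ of $(M,q)$. Lemma \ref{lem:cost} gives $J(\alpha^n)\to J(r_Q)$. Applied to the constant sequence $r$, the same lemma gives $J(r)=J(r_Q)$.
\end{proof}

\appendix
\renewcommand{\thelemma}{\Alph{section}.\arabic{lemma}}
\renewcommand{\theequation}{\Alph{section}.\arabic{equation}}

\section{Auxiliary Theorems}
The first lemma is a standard fact about stable convergence \cite{JM1981a}. It was used for $[0,T]\times A$ and for $E\times\cV$.

\begin{lemma}[Measures with a fixed marginal]\label{lem:young}
Let $\ell$ be a finite Borel measure on a Polish space $S$, and let $\Xi$ be a compact metric space. The measures on $S\times\Xi$ with first marginal $\ell$ form a compact metrizable set in the weak topology. On this set, $P\mapsto\int\Phi\,dP$ is continuous whenever $\Phi(s,y)$ is Borel in $s$, continuous in $y$, and $\int\sup_y|\Phi(s,y)|\,\ell(ds)<\infty$.
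\end{lemma}

\begin{proof}
The set is closed and tight, so Prokhorov's theorem gives the first claim. Since $C(\Xi)$ is separable, $\Phi$ belongs to $L^1(\ell;C(\Xi))$. Simple functions are dense in this space, and $C_b(S)$ is dense in $L^1(\ell)$. So $\Phi$ is a limit in $L^1(\ell;C(\Xi))$ of bounded continuous functions $\Phi_j$ of the form $\sum_i\varphi_i(s)\psi_i(y)$. For every $P$ in the set,
\[
\left|\int\Phi\,dP-\int\Phi_j\,dP\right|\le\int\sup_y|\Phi(s,y)-\Phi_j(s,y)|\,\ell(ds).
\]
Thus $P\mapsto\int\Phi\,dP$ is a uniform limit of continuous maps.
\end{proof}

The next lemma is needed only for Corollary \ref{cor:strict}.

\begin{lemma}[{Filippov's selection theorem \cite[Theorem 18.17]{AB2006}}]\label{lem:filippov}
Let $S$ be a measurable space and $A$ a compact metric space. Let $F:S\times A\to\R^d$ be measurable in $s$ and continuous in $a$. If $p:S\to\R^d$ is measurable and $p(s)\in F(s,A)$ for all $s$, then there is a measurable $u:S\to A$ with $F(s,u(s))=p(s)$ for all $s$.
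\end{lemma}

The last lemma serves only to show that the moment condition in Definition \ref{def:control} does not narrow the class of controls.

\begin{lemma}[Finite second moments are bounded]\label{lem:moment}
Assume \ref{H1} and \ref{H2}. Let $(X,K)$ satisfy Definition \ref{def:control}, with the moment condition replaced by $\E X_t^2<\infty$ for each $t$. Then $\sup_t\E X_t^2<\infty$.
\end{lemma}

\begin{proof}
Put $\rho(t)=1+\E X_t^2$. Almost surely $N$ has no atom at a given time, so by \eqref{eq:osc} $X$ has no fixed time of discontinuity. By Fatou's lemma, $\rho$ is lower semicontinuous.

Suppose that $\rho$ is bounded on $[s,t]$. For $u\in[s,t]$, \eqref{eq:osc}, \eqref{eq:doob} and \eqref{eq:growth} give $\rho(u)\le2\rho(s)+C\int_s^u\rho$ and $\rho(u)\le2\rho(t)+C\int_u^t\rho$. By Gronwall's lemma,
\begin{equation}\label{eq:compare}
\rho(t)\le C_1\rho(s),\qquad\rho(s)\le C_1\rho(t),
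\end{equation}
with $C_1\ge1$ independent of $s$ and $t$.

Let $U$ be the relatively open set of times near which $\rho$ is bounded, and let $F=[0,T]\setminus U$. By \eqref{eq:compare}, $\rho$ is bounded on each component of $U$. It is finite at the endpoints, so \eqref{eq:compare} holds on the closure of the component. If $F\ne\emptyset$, Baire's theorem gives a relatively open interval $O$ meeting $F$ and a number $\kappa$ with $\rho\le\kappa$ on $O\cap F$. Each point of $O\cap U$ lies in a component with an endpoint in $O\cap F$. Hence $\rho\le C_1\kappa$ on $O$, which contradicts $O\cap F\neq\emptyset$. So $U=[0,T]$, and $\rho$ is bounded by compactness.
\end{proof}

\begin{thebibliography}{99}
\bibitem{McKean1966}
H.~P. McKean, A class of Markov processes associated with nonlinear parabolic equations, Proc. Natl. Acad. Sci. USA 56 (1966) 1907--1911.

\bibitem{Sznitman1991}
A.-S. Sznitman, Topics in propagation of chaos, in: \'Ecole d'\'Et\'e de Probabilit\'es de Saint-Flour XIX, Lecture Notes in Math. 1464, Springer, 1991, pp. 165--251.

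\bibitem{ENJ1987}
N. El Karoui, D.~H. Nguyen, M. Jeanblanc-Picqu\'e, Compactification methods in the control of degenerate diffusions: existence of an optimal control, Stochastics 20 (1987) 169--219.

\bibitem{Lacker2017}
D. Lacker, Limit theory for controlled McKean--Vlasov dynamics, SIAM J. Control Optim. 55 (2017) 1641--1672.

\bibitem{BMM2017}
K. Bahlali, M. Mezerdi, B. Mezerdi, Existence and optimality conditions for relaxed mean-field stochastic control problems, arXiv:1702.00201 (2017).

\bibitem{LM2025}
A. Laayoun, B. Missaoui, Optimal control problem for reflected stochastic differential equation: existence, arXiv:2503.10978 (2025).

\bibitem{LuWang2026}
W. Lu, K. Wang, Optimal control problem for reflected McKean--Vlasov stochastic differential equations with Poisson jumps, arXiv:2607.00799 (2026).

\bibitem{KP1991}
T.~G. Kurtz, P. Protter, Weak limit theorems for stochastic integrals and stochastic differential equations, Ann. Probab. 19 (1991) 1035--1070.

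\bibitem{JM1981a}
J. Jacod, J. M\'emin, Sur un type de convergence interm\'ediaire entre la convergence en loi et la convergence en probabilit\'e, in: S\'eminaire de Probabilit\'es XV, Lecture Notes in Math. 850, Springer, 1981, pp. 529--546.

\bibitem{JM1981b}
J. Jacod, J. M\'emin, Weak and strong solutions of stochastic differential equations: existence and stability, in: Stochastic Integrals, Lecture Notes in Math. 851, Springer, 1981, pp. 169--212.

\bibitem{FP1982}
W.~H. Fleming, \'E. Pardoux, Optimal control for partially observed diffusions, SIAM J. Control Optim. 20 (1982) 261--285.

\bibitem{Kurtz2014}
T.~G. Kurtz, Weak and strong solutions of general stochastic models, Electron. Commun. Probab. 19 (2014), no. 58, 1--16.

\bibitem{PY2023}
S. Pradhan, S. Y\"uksel, Controlled diffusions under full, partial and decentralized information: existence of optimal policies and discrete-time approximations, arXiv:2311.03254 (2023).

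\bibitem{Villani2009}
C. Villani, Optimal Transport: Old and New, Springer, 2009.

\bibitem{KLRS2007}
\L. Kruk, J. Lehoczky, K. Ramanan, S. Shreve, An explicit formula for the Skorokhod map on $[0,a]$, Ann. Probab. 35 (2007) 1740--1768.

\bibitem{JS2003}
J. Jacod, A.~N. Shiryaev, Limit Theorems for Stochastic Processes, 2nd ed., Springer, 2003.

\bibitem{AB2006}
C.~D. Aliprantis, K.~C. Border, Infinite Dimensional Analysis: A Hitchhiker's Guide, 3rd ed., Springer, 2006.
\end{thebibliography}
\end{document}
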